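# A Short Proof of Uniform Consistency for Semi-nonparametric Demand Estimation with Micro-Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Grigorian (2026) that a profiled sieve minimum-distance estimator of logit demand is uniformly consistent with many large markets. The original proof shows that the sample criterion converges uniformly to a population criterion that separates the truth. I instead compare the estimator with a sieve approximation of the truth within the same sample. One deterministic inequality controls all the market intercepts, and one fixed test function excludes a neighborhood of each false parameter. The argument needs neither the separation assumption nor the price-side uniform laws of the original. It also yields explicit growth conditions for consistency.

## 1 Introduction

Consumers in one market share prices and demand shocks but differ in their own characteristics. Berry and Haile (2024) show that these differences, together with price instruments, identify demand nonparametrically. Grigorian (2026), cited below as [G], builds an estimator on this result for the model

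$$E[Q_{it}\mid C_{it}]=\sigma\big(g_0(Z_{it},X_t)+\psi_0(P_t,X_t)+h_{0t}\big),\qquad E[h_{0t}\mid W_t,X_t]=0 .$$

Here $\sigma$ is the multinomial-logit map, $g_0$ and $\psi_0$ are unknown functions, and $h_{0t}$ is a market demand shock. The estimator profiles out the intercepts $a_{0t}=\psi_0(P_t,X_t)+h_{0t}$ and minimizes the sum of a micro criterion and a price-side criterion. The main result, [G, Theorem 6.7], is that

$$\|\hat g-g_0\|_\infty+\|\hat\psi-\psi_0\|_\infty=o_p(1)$$

and that the intercepts and shocks are recovered uniformly over markets.

The difficulty is that the numbers of intercepts, coefficients and moments all grow. The original proof introduces an oracle and a population version of each criterion, proves four uniform comparisons of quadratic forms, and then invokes separation of the population criterion.

I work with the feasible moments alone, in three steps. First, the sample moments are small at a sieve approximation of the truth, and hence at the estimator. Second, profiled logit probabilities are monotone in $g$ in every sample, so two functions with small micro moments must be close. Third, once $g_0$ is recovered, the price-side problem is linear, and completeness supplies a single instrument that rejects any given false $\psi$.

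Theorem 6.5 below contains every conclusion of the original theorem. Proposition 6.6(i) derives its hypotheses from those of [G], as made precise in the appendix of that paper. The main text of [G] does not list all of the appendix's side conditions, such as convexity of the intercept set. Proposition 6.6(ii) therefore proves the original theorem without those side conditions as well, in one further paragraph. No result of [G] is used in any proof.

The argument draws on several literatures. First, the closest work is [G] itself. Logit monotonicity, finite basis expansions and compactness are combined in [G, Proposition E.5] to verify population separation, and [G, Proposition D.7] shows that the population profile is Lipschitz. My observation is that one sample inequality does both jobs and makes convergence of the criterion unnecessary. I know of no other proof of the theorem.

Second, in nonlinear panels, Fernández-Val and Weidner (2016) use monotonicity of a profiled score to prove consistency for a finite-dimensional parameter. Adding two first-order inequalities, as I do in Lemma 6.2, is a standard device for variational inequalities (Kinderlehrer and Stampacchia, 1980). Excluding one neighborhood at a time goes back to Wald (1949).

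Third, the use of compactness with completeness in nonparametric IV follows Newey and Powell (2003) and Ai and Chen (2003). The trace bound for projected noise is familiar from Newey (1997). Proposition 6.6(ii) compares criteria only up to constant factors, as in Chen and Pouzo (2012).

Section 2 explains the idea. Sections 3–5 give the model, the identification conditions and the estimator. Section 6 states the results, and Section 7 concludes. Appendices A–C prove the theorem, and Appendix D treats its hypotheses.

## 2 Motivation

Suppose for a moment that the link is linear and the intercepts are unrestricted. Profiling is then demeaning within markets. When the residuals of two candidates $g$ and $\tilde g$ are subtracted, the observed choices cancel. The average product of this difference with $g-\tilde g$ is the within-market sample variance of $g-\tilde g$. If both residuals are nearly orthogonal to $g-\tilde g$, that variance is nearly zero, and the location normalization makes the candidates close.

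For the logit link, this identity becomes an inequality in the required direction. The inequality holds in every sample, for any number of markets.

## 3 Model

There are $J$ inside goods and an outside good. Market $t\le T$ has environment $\mathcal M_t=(P_t,X_t,W_t,\Xi_t)$, consisting of prices, characteristics, excluded instruments and unobservables. Consumer $i\le n_t$ has covariates $Z_{it}$ and a vector $Q_{it}\in\{0,1\}^J$ of inside-good choice indicators. Put $C_{it}=(Z_{it},P_t,X_t,\Xi_t)$, $R_t=(W_t,X_t)$ and

$$\sigma_j(u)=\frac{e^{u_j}}{1+\sum_{l=1}^Je^{u_l}},\qquad j\le J .$$

I write $|\cdot|$ for the Euclidean norm and $\|f\|_\infty=\sup|f|$. The parameter $\theta_0=(g_0,\psi_0)$ lies in $\Theta=\mathcal G\times\Psi$, with norm $\|g\|_\infty+\|\psi\|_\infty$. The elements of $\mathcal G$ and $\Psi$ are bounded continuous $\mathbb R^J$-valued functions on the supports of $(Z_{it},X_t)$ and $(P_t,X_t)$, respectively.

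**Assumption 3.1 (Demand).** The shock $h_{0t}$ is a function of $(X_t,\Xi_t)$. With $a_{0t}=\psi_0(P_t,X_t)+h_{0t}$, the residual $\varepsilon_{it}=Q_{it}-\sigma(g_0(Z_{it},X_t)+a_{0t})$ satisfies
$$E[\varepsilon_{it}\mid C_{it}]=0,\qquad E[\varepsilon_{it}\mid\mathcal M_t]=0 .$$

The first equality is the maintained model of [G]. The second is [G, Assumption D.1(v)]. It underlies the identity between $a_{0t}$ and the population profile at $g_0$, on which the original theorem also relies.

**Assumption 3.2 (Sampling).** Markets are independent, and the $\mathcal M_t$ are identically distributed. Given $\mathcal M_t$, the pairs $(Q_{it},Z_{it})$ are i.i.d., with the same conditional law in every market. The $n_t$ are nonrandom, $T\to\infty$, and $n_{\min}=\min_{t\le T}n_t\to\infty$.

This is [G, Assumption 3.3]. All limits below are taken as $T\to\infty$.

## 4 Identification

I use the following parts of [G, Assumptions A.1, 4.1 and 4.3].

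**Assumption 4.1 (Support, normalization and instruments).**

1. The conditional support of $Z_{it}$ given $\mathcal M_t$ is a set $\mathcal Z(X_t)$ that depends only on $X_t$.
2. Either every $g\in\mathcal G$ satisfies $E[g(Z_{it},X_t)\mid X_t]=0$, or every $g\in\mathcal G$ satisfies $g(z^0(x),x)=0$ at given points $z^0(x)\in\mathcal Z(x)$.
3. $E[h_{0t}\mid R_t]=0$. For $f=\psi-\psi_0$ with $\psi\in\Psi$, if $E[f(P_t,X_t)\mid R_t]=0$ a.s., then $f(P_t,X_t)=0$ a.s.

Define the within-market variance
$$V(f)=E\,\big|f(Z_{it},X_t)-E[f(Z_{it},X_t)\mid\mathcal M_t]\big|^2 .$$

**Lemma 4.2 (False parameters are detectable).** *Let Assumption 4.1 hold, and let $q_1,q_2,\dots$ have dense span in $L_2(R_t)$.*

*(i) If $g\in\mathcal G$ and $g\ne g_0$, then $V(g-g_0)>0$.*

*(ii) If $\psi\in\Psi$ and $\psi\ne\psi_0$, then $E[q_k(R_t)(\psi-\psi_0)(P_t,X_t)]\ne0$ for some $k$.*

*Proof.* See Appendix A.

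## 5 Estimation

The estimator is that of [G, Section 5].

### 5.1 Sieves and Norms

Let $b^{K_g}=(b_1,\dots,b_{K_g})'$ and $(q_1,\dots,q_{K_q})'$ be initial segments of fixed sequences of square-integrable functions of $(Z_{it},X_t)$ and $R_t$, respectively. The dimensions $K=(K_g,K_\psi,K_q)$ tend to infinity. The sieve $\Theta_K=\mathcal G_{K_g}\times\Psi_{K_\psi}\subseteq\Theta$ is nonrandom. Each component of each $g\in\mathcal G_{K_g}$ is a linear combination of $b_1,\dots,b_{K_g}$.

Let $N=\sum_tn_t$. For consumer-level arrays $u,v$ and a market-level array $y$, put

$$\langle u,v\rangle_t=\frac1{n_t}\sum_{i}u_{it}'v_{it},\qquad \langle u,v\rangle_N=\sum_t\frac{n_t}N\langle u,v\rangle_t,\qquad \|y\|_{\rm mkt}^2=\frac1T\sum_t|y_t|^2,$$

and $\|u\|_t^2=\langle u,u\rangle_t$. Inside these expressions, a function stands for its array of sample values.

### 5.2 Profiling and the Micro Block

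Given an intercept set $\mathcal A\subset\mathbb R^J$, let $\hat a_t(g)$ minimize over $a\in\mathcal A$ the function

$$\hat L_t(g,a)=\frac1{n_t}\sum_i\Big\{\log\Big(1+\sum_je^{g_j(Z_{it},X_t)+a_j}\Big)-Q_{it}'a\Big\}.$$

The profiled residual and the micro moment are

$$\hat\rho_{it}(g)=Q_{it}-\sigma\big(g(Z_{it},X_t)+\hat a_t(g)\big),\qquad \hat m(g)=\frac1N\sum_{t,i}b^{K_g}(Z_{it},X_t)\otimes\hat\rho_{it}(g).$$

### 5.3 The Price-side Block and the Full Estimator

For $\theta=(g,\psi)$, put $\hat h_t(\theta)=\hat a_t(g)-\psi(P_t,X_t)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the span of the vectors $(q_k(R_t))_{t\le T}$, $k\le K_q$, applied separately to each good. With positive definite weights $W_K$ and $\hat\Sigma(R_t)$, the criterion is

$$\hat{\mathcal Q}_K(\theta)=\hat m(g)'W_K\hat m(g)+\frac1T\sum_t(\Pi\hat h(\theta))_t'\,\hat\Sigma(R_t)^{-1}(\Pi\hat h(\theta))_t .$$

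The estimator is any $\hat\theta=(\hat g,\hat\psi)\in\Theta_K$ with

$$\hat{\mathcal Q}_K(\hat\theta)\le\inf_{\Theta_K}\hat{\mathcal Q}_K+o_p(1).\tag{5.1}$$

The market-level estimates are $\hat a_t=\hat a_t(\hat g)$ and $\hat h_t=\hat h_t(\hat\theta)$.

## 6 Consistency

Throughout, $C$ is a finite constant that does not depend on the sample, the market or the candidate parameter. Its value may change from line to line.

### 6.1 Main Result

**Assumption 6.1 (Compactness, weights and instrument basis).**

1. $\Theta$ is compact. The set $\mathcal A$ is compact and convex, and it contains $a_{0t}$ a.s.
2. With probability approaching one, the eigenvalues of $W_K$ and of all the $\hat\Sigma(R_t)$ lie in a fixed compact subset of $(0,\infty)$.
3. The $q_k$ have dense span in $L_2(R_t)$, and $K_q/T\to0$.

The next lemma is the inequality described in Section 2. It is deterministic, and it allows the profiled intercepts to lie on the boundary of $\mathcal A$.

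**Lemma 6.2 (Monotonicity of the sample profile).** *Under Assumption 6.1(1), there is $c>0$ with the following property. For any $g,\tilde g\in\mathcal G$ and any $t$, put $f=g-\tilde g$ and $\alpha_t=\hat a_t(g)-\hat a_t(\tilde g)$. Then*

$$c\,\|f+\alpha_t\|_t^2\le\langle f,\hat\rho(\tilde g)-\hat\rho(g)\rangle_t .\tag{6.1}$$

*Consequently,*

$$|\alpha_t|+\max_i|\hat\rho_{it}(\tilde g)-\hat\rho_{it}(g)|\le C\|g-\tilde g\|_\infty .\tag{6.2}$$

*Proof.* See Appendix B.

**Assumption 6.3 (One approximating sequence).** There are nonrandom $\theta_K^0=(g_K^0,\psi_K^0)\in\Theta_K$ with $\theta_K^0\to\theta_0$ and
$$|\hat m(g_K^0)|=o_p(1),\qquad \max_{t\le T}|\hat a_t(g_K^0)-a_{0t}|=o_p(1).$$

**Assumption 6.4 (Concentration of a single moment).** For each nonrandom sequence $g_T\in\mathcal G_{K_g}$, each fixed entry of $\hat m(g_T)$ equals a nonrandom number, which may depend on $T$, plus $o_p(1)$.

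Both assumptions concern one nonrandom sequence of parameters at a time. Proposition 6.7 obtains them from elementary moment and tail bounds.

**Theorem 6.5 (Uniform consistency).** *Let Assumptions 3.1, 3.2, 4.1, 6.1, 6.3 and 6.4 hold, and let $\hat\theta$ satisfy (5.1). Then*

$$\|\hat g-g_0\|_\infty+\|\hat\psi-\psi_0\|_\infty=o_p(1),$$

$$\max_{t\le T}|\hat a_t-a_{0t}|=o_p(1),\qquad\max_{t\le T}|\hat h_t-h_{0t}|=o_p(1).$$

*In particular, $T^{-1}\sum_t|\hat a_t-a_{0t}|^2$ and $T^{-1}\sum_t|\hat h_t-h_{0t}|^2$ are $o_p(1)$.*

*Proof.* See Appendix C.

### 6.2 The Original Hypotheses

The hypotheses of [G] refer to population objects, which I introduce only for this comparison. Let $a_t^*(g)$ minimize $L_t(g,a)=E[\hat L_t(g,a)\mid\mathcal M_t]$ over $\mathcal A$. Let $\hat m^\circ(g)$ and $h_t^*(\theta)$ be $\hat m(g)$ and $\hat h_t(\theta)$ with $a_t^*(g)$ in place of $\hat a_t(g)$. Put $m(g)=E\,\hat m^\circ(g)$, $\mu_t(\theta)=E[h_t^*(\theta)\mid R_t]$ and

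$$\mathcal Q_K(\theta)=m(g)'W_Km(g)+E[\mu_t(\theta)'\Sigma(R_t)^{-1}\mu_t(\theta)].$$

Besides the model, sampling and identification conditions, the original theorem assumes (a)–(e) below. Suprema over $g$ or $\theta$ range over the sieve.

**(a)** [G, Assumption 6.1.] $\Theta$ is compact, and some $\theta_K^0\in\Theta_K$ satisfy $\theta_K^0\to\theta_0$ and $\mathcal Q_K(\theta_K^0)\to0$.

**(b)** [G, Assumption 6.2.] On $\mathcal G_{K_g}\cup\{g_0\}$, the minimizer $a_t^*(g)$ is unique, interior and $C$-Lipschitz in $g$. For each $\epsilon>0$, the gap $L_t(g,a)-L_t(g,a_t^*(g))$ is uniformly bounded away from zero when $|a-a_t^*(g)|\ge\epsilon$. Also, $\sup_{g,a,t}|\hat L_t-L_t|=o_p(1)$.

**(c)** [G, Assumption 6.4.] For each $\epsilon>0$,
$$\liminf_{T\to\infty}\ \inf\{\mathcal Q_K(\theta):\theta\in\Theta_K,\ \|\theta-\theta_0\|\ge\epsilon\}>0 .$$

**(d)** [G, Assumption 6.5, micro block.] Both $\sup_g|\hat m^\circ-m|$ and $\sup_g|\hat m-\hat m^\circ|$ are $o_p(1)$, and $\lambda_{\max}(W_K)$ is bounded.

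**(e)** [G, Assumption 6.5, price side.] The eigenvalues of $\Sigma(r)$ are uniformly bounded away from zero and infinity, and $\sup_r\|\hat\Sigma(r)-\Sigma(r)\|=o_p(1)$. Let $\mu^K$ be the series approximation of $\mu$ by $q_1,\dots,q_{K_q}$. Uniformly in $\theta$, each of the following is $o_p(1)$:
$$\|\Pi(h^*-\mu)\|_{\rm mkt},\qquad \|\mu-\mu^K\|_{\rm mkt},\qquad \frac1T\sum_t\mu_t'\Sigma(R_t)^{-1}\mu_t-E[\mu_t'\Sigma(R_t)^{-1}\mu_t].$$

Since [G, Assumption 6.5] is stated in words, (d) and (e) follow the formal conditions listed for it in [G, Proposition E.15]. I omit the two rate conditions on quadratic cross terms in [G, Assumptions E.6 and E.8], which are never needed here. The appendix of [G] also imposes the following side conditions.

**(f)** [G, Assumptions D.1(i), E.4(i), E.10(ii)–(iii).] $\mathcal A$ is compact and convex, $\lambda_{\min}(W_K)$ is bounded away from zero, the $q_k$ have dense span in $L_2(R_t)$, and $K_q/T\to0$.

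**Proposition 6.6 (The original theorem).** *Let Assumptions 3.1, 3.2 and 4.1 hold.*

*(i) Conditions (a), (b), (d), (f) and the first sentence of (e) imply the hypotheses of Theorem 6.5.*

*(ii) The conclusions of Theorem 6.5 also hold under (a)–(e) alone. This part requires neither nested bases nor $\Theta_K\subseteq\Theta$.*

*Proof.* See Appendix D.1.

Thus, under the side conditions (f), separation and all three price-side uniform laws can be deleted from the original theorem.

### 6.3 Explicit Growth Conditions

The last result is not needed for the original theorem. It replaces Assumptions 6.3 and 6.4 by growth rates.

**Proposition 6.7 (Primitive conditions).** *Let Assumptions 3.1, 3.2 and 6.1 hold, and let nonrandom $\theta_K^0\in\Theta_K$ converge to $\theta_0$. Put $\zeta_K^2=1+E|b^{K_g}(Z_{it},X_t)|^2$. Assumptions 6.3 and 6.4 hold if*

$$\frac{\log T}{n_{\min}}\to0,\qquad \zeta_K^2\Big(\|g_K^0-g_0\|_\infty^2+\frac1{n_{\min}}+\max_t\frac{n_t}N\Big)\to0 .$$

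*Proof.* See Appendix D.2.

For example, let $n_t=n$ and $\zeta_K^2=O(K_g)$. It then suffices that $\log T=o(n)$, $K_g=o(\min\{n,T\})$ and $K_g\|g_K^0-g_0\|_\infty^2\to0$. No upper bound on $K_\psi$ is required.

## 7 Conclusion

Uniform consistency of the profiled estimator does not require convergence of its criterion. It is enough that the sample moments be small at one approximation of the truth, because monotonicity and completeness keep all approximate solutions close to that one. As in the original theorem, compactness is what delivers convergence in the supremum norm. The argument gives no convergence rate for the structural functions.

## Appendix A. Identification Proof

**Proof of Lemma 4.2.** (i) Let $f=g-g_0$ and suppose $V(f)=0$. Given almost any $\mathcal M_t$, the function $f(\cdot,X_t)$ is a.s. constant, and so by continuity it is constant on $\mathcal Z(X_t)$. The constant therefore depends only on $X_t$, and either normalization makes it zero. Thus $f=0$ a.s. By continuity, $f=0$ on the whole support.

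(ii) Let $f=\psi-\psi_0$. If all the stated moments vanish, then $E[f(P_t,X_t)\mid R_t]$ is orthogonal to a dense subspace of $L_2(R_t)$, so it is zero. Completeness and continuity give $f=0$. ∎

## Appendix B. The Profile Inequality

**Proof of Lemma 6.2.** The Jacobian of $\sigma$ is $\Lambda=\operatorname{diag}(\sigma)-\sigma\sigma'$. The number $v'\Lambda v$ is the variance of a variable taking each of the values $0,v_1,\dots,v_J$ with positive probability. Hence $0<v'\Lambda v\le|v|^2$ for $v\ne0$. All indices $g(z,x)+a$ lie in one compact ball, on which $\Lambda\ge cI$ for some $c>0$. Integrating along segments gives, on that ball,

$$|\sigma(u)-\sigma(\tilde u)|\le|u-\tilde u|,\qquad (u-\tilde u)'\{\sigma(u)-\sigma(\tilde u)\}\ge c|u-\tilde u|^2 .\tag{B.1}$$

The gradient of $\hat L_t(g,\cdot)$ at $\hat a_t(g)$ is $-n_t^{-1}\sum_i\hat\rho_{it}(g)$. Since $\mathcal A$ is convex, minimality implies

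$$\langle a-\hat a_t(g),\hat\rho(g)\rangle_t\le0\qquad\text{for all }a\in\mathcal A.\tag{B.2}$$

Put $\Delta=\hat\rho(\tilde g)-\hat\rho(g)=\sigma(g+\hat a_t(g))-\sigma(\tilde g+\hat a_t(\tilde g))$. Take $a=\hat a_t(\tilde g)$ in (B.2), exchange the roles of $g$ and $\tilde g$, and add the two inequalities. The result is $\langle\alpha_t,\Delta\rangle_t\le0$. By (B.1),

$$c\|f+\alpha_t\|_t^2\le\langle f+\alpha_t,\Delta\rangle_t\le\langle f,\Delta\rangle_t\le\|f\|_\infty\|f+\alpha_t\|_t .$$

This contains (6.1). It also gives $\|f+\alpha_t\|_t\le\|f\|_\infty/c$, so $|\alpha_t|\le(1+1/c)\|f\|_\infty$. Since $|\Delta_{it}|\le\|f\|_\infty+|\alpha_t|$, (6.2) follows. ∎

## Appendix C. Proof of the Consistency Theorem

**Proof of Theorem 6.5.**

*Step 1: the sample moments are small.* By (6.2) and Assumption 6.3, uniformly in $g$,

$$\max_t|\hat a_t(g)-a_{0t}|\le C\|g-g_0\|_\infty+o_p(1).\tag{C.1}$$

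The shocks $h_{0t}=a_{0t}-\psi_0(P_t,X_t)$ are bounded. Given $R_1,\dots,R_T$, they are independent with mean zero. Therefore

$$E\|\Pi h_0\|_{\rm mkt}^2=\frac1T\,E\sum_t\Pi_{tt}|h_{0t}|^2\le\frac{CK_q}T\to0 .$$

Now $\hat h(\theta)+(\psi-\psi_0)=h_0+(\hat a(g)-a_0)$, and $\Pi$ is a contraction. So, uniformly in $\theta$,

$$\|\Pi\hat h(\theta)+\Pi(\psi-\psi_0)\|_{\rm mkt}\le C\|g-g_0\|_\infty+o_p(1).\tag{C.2}$$

At $\theta_K^0$ this gives $\|\Pi\hat h(\theta_K^0)\|_{\rm mkt}=o_p(1)$. With Assumption 6.3 and the eigenvalue bounds, $\hat{\mathcal Q}_K(\theta_K^0)=o_p(1)$. By (5.1) the same holds at $\hat\theta$, and hence

$$|\hat m(\hat g)|=o_p(1),\qquad\|\Pi\hat h(\hat\theta)\|_{\rm mkt}=o_p(1).\tag{C.3}$$

Steps 2 and 3 show that each false value has an open neighborhood that contains the estimator with probability tending to zero. This suffices for consistency: by compactness, finitely many such neighborhoods cover all values at distance at least $\epsilon$ from the truth.

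*Step 2: consistency of $\hat g$.* Fix $g\in\mathcal G\setminus\{g_0\}$, and put $\kappa=cV(g-g_0)/2$. Lemma 4.2 gives $\kappa>0$. Let $U$ be the open ball of radius $\delta$ about $g$. The constants $C$ below do not depend on $\delta$.

The event $\hat g\in U$ is possible only when $\mathcal G_{K_g}$ meets $U$. Restrict attention to those $T$, assuming there are infinitely many, and choose nonrandom $g_T\in\mathcal G_{K_g}\cap U$. For all large $T$, the function $f_T=g_T-g_K^0$ is within $2\delta$ of $g-g_0$. Let $v$ be one of these functions, held fixed from now on.

For large $T$, we then have $\|f_T-v\|_\infty\le4\delta$. Moreover, $v$ is a finite basis expansion, so $\langle v,\hat\rho(\cdot)\rangle_N$ is a fixed linear combination of finitely many entries of $\hat m(\cdot)$. Consider

$$Y_T=\langle v,\hat\rho(g_K^0)-\hat\rho(g_T)\rangle_N .$$

For any vector $\alpha$, the quantity $\|f_T+\alpha\|_t^2$ is at least the sample variance of $f_T$ in market $t$. That variance has mean $(1-1/n_t)V(f_T)\ge V(f_T)/2$ once $n_{\min}\ge2$. The residuals are bounded, and $V$ is Lipschitz on bounded sets. Averaging (6.1) over markets therefore gives

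$$E\,Y_T\ge\tfrac c2V(f_T)-C\delta\ge\kappa-C\delta .$$

By Assumption 6.4, $Y_T$ is a nonrandom number plus $o_p(1)$. Since $Y_T$ is uniformly bounded, it follows that $Y_T=E\,Y_T+o_p(1)$.

On the event $\hat g\in U$, we have $\|\hat g-g_T\|_\infty<2\delta$. Then (6.2), Assumption 6.3 and (C.3) give

$$Y_T\le\langle v,\hat\rho(g_K^0)-\hat\rho(\hat g)\rangle_N+C\delta=o_p(1)+C\delta .$$

So $\kappa\le C\delta+o_p(1)$ on that event. Choosing $\delta<\kappa/C$ makes its probability tend to zero. Hence $\|\hat g-g_0\|_\infty=o_p(1)$.

*Step 3: consistency of $\hat\psi$.* By (C.2), (C.3) and Step 2, $\|\Pi(\hat\psi-\psi_0)\|_{\rm mkt}=o_p(1)$. Fix $\psi\in\Psi\setminus\{\psi_0\}$, and take $k$ from Lemma 4.2(ii). Once $K_q\ge k$, we have $\Pi q_k=q_k$, so

$$\Big|\frac1T\sum_tq_k(R_t)(\psi-\psi_0)(P_t,X_t)\Big|\le\|q_k\|_{\rm mkt}\,\|\Pi(\psi-\psi_0)\|_{\rm mkt}.$$

By the law of large numbers, the left side and $\|q_k\|_{\rm mkt}$ have finite positive limits. Thus, for some $\delta>0$, $\|\Pi(\psi-\psi_0)\|_{\rm mkt}\ge2\delta$ with probability approaching one. If also $\|\hat\psi-\psi\|_\infty<\delta$, then $\|\Pi(\hat\psi-\psi_0)\|_{\rm mkt}\ge\delta$. Hence $\Pr(\|\hat\psi-\psi\|_\infty<\delta)\to0$, which proves $\|\hat\psi-\psi_0\|_\infty=o_p(1)$.

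*Market-level estimates.* Evaluating (C.1) at $\hat g$ gives $\max_t|\hat a_t-a_{0t}|=o_p(1)$. Also,
$$|\hat h_t-h_{0t}|\le|\hat a_t-a_{0t}|+\|\hat\psi-\psi_0\|_\infty .$$
The two mean squares are bounded by the squares of the corresponding maxima. ∎

## Appendix D. Details on the Hypotheses

### D.1 Proof of Proposition 6.6

Minimality of $\hat a_t(g)$ gives $L_t(g,\hat a_t(g))-L_t(g,a_t^*(g))\le2\sup|\hat L_t-L_t|$. By (b),

$$\sup_g\max_t|\hat a_t(g)-a_t^*(g)|=o_p(1).\tag{D.1}$$

The function $L_t(g_0,\cdot)$ is strictly convex on $\mathbb R^J$, because its Hessian is an average of the positive definite matrices $\Lambda$. Its gradient vanishes at the interior minimizer $a_t^*(g_0)$. The gradient also vanishes at $a_{0t}$, where it equals $-E[\varepsilon_{it}\mid\mathcal M_t]$. Thus $a_{0t}=a_t^*(g_0)\in\mathcal A$. These two observations are the standard arguments also used in [G, Propositions D.4 and D.5].

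Together with the Lipschitz bound in (b), they give (C.1) on the sieve. In addition, (d) gives

$$\sup_g|\hat m(g)-m(g)|=o_p(1).\tag{D.2}$$

*Part (i).* Assumption 6.1 follows from (a), (f), the first sentence of (e) and $a_{0t}\in\mathcal A$. Assumption 6.4 follows from (D.2). Assumption 6.3 follows from (C.1), (D.2) and
$$|m(g_K^0)|^2\le\mathcal Q_K(\theta_K^0)/\lambda_{\min}(W_K)\to0 .$$

*Part (ii).* Since $\Pi\mu^K=\mu^K$,

$$\Pi\hat h-\mu=\Pi(\hat a-a^*)+\Pi(h^*-\mu)-(I-\Pi)(\mu-\mu^K).$$

This merges the decompositions in [G, Propositions E.12 and E.14]. Both projections are contractions, so (D.1) and (e) give $\sup_\theta\|\Pi\hat h-\mu\|_{\rm mkt}=o_p(1)$. Likewise, (D.2) and (d) give $\sup_g|W_K^{1/2}(\hat m-m)|=o_p(1)$. Apply $|x+y|^2\le2|x|^2+2|y|^2$ in each block, and use the eigenvalue bounds and the last uniform law in (e). Uniformly on $\Theta_K$,

$$\mathcal Q_K\le C\hat{\mathcal Q}_K+o_p(1),\qquad\hat{\mathcal Q}_K\le C\mathcal Q_K+o_p(1).$$

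With (5.1) and (a), these yield $\mathcal Q_K(\hat\theta)\le C^2\mathcal Q_K(\theta_K^0)+o_p(1)=o_p(1)$. Condition (c) then gives $\|\hat\theta-\theta_0\|=o_p(1)$. The market-level conclusions follow from (C.1), as at the end of Appendix C. ∎

### D.2 Proof of Proposition 6.7

Put $\bar\varepsilon_t=n_t^{-1}\sum_i\varepsilon_{it}$ and $d_t=\hat a_t(g_0)-a_{0t}$. By (B.1), and by (B.2) with $g=g_0$ and $a=a_{0t}$,

$$c|d_t|^2\le\langle d_t,\varepsilon-\hat\rho(g_0)\rangle_t\le d_t'\bar\varepsilon_t .$$

So $|d_t|\le|\bar\varepsilon_t|/c$. With (6.2) and (B.1), this gives

$$|\hat a_t(g_K^0)-a_{0t}|+\max_i|\hat\rho_{it}(g_K^0)-\varepsilon_{it}|\le C\big(|\bar\varepsilon_t|+\|g_K^0-g_0\|_\infty\big).\tag{D.3}$$

Given $\mathcal M_t$, the $\varepsilon_{it}$ are i.i.d. and centered, with entries in $[-1,1]$. The inequality of Hoeffding (1963) states that a mean of $n$ independent centered variables in $[-1,1]$ exceeds $x$ in absolute value with probability at most $2e^{-nx^2/2}$. Hence, for each $x>0$,
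$$\Pr\Big(\max_t|\bar\varepsilon_t|>x\Big)\le2JT\,e^{-n_{\min}x^2/(2J)}\to0 .$$
This proves the intercept condition in Assumption 6.3.

Next, let $r_{it}$ be any uniformly bounded array that depends only on the data of market $t$. The vector $S(r)=N^{-1}\sum_{t,i}b^{K_g}(Z_{it},X_t)\otimes r_{it}$ is a weighted average of independent market means. Therefore

$$E|S(r)-E\,S(r)|^2\le C\zeta_K^2\sum_t(n_t/N)^2\le C\zeta_K^2\max_t(n_t/N)\to0 .$$

Taking $r=\hat\rho(g_T)$ proves Assumption 6.4. Taking $r=\varepsilon$ gives $|S(\varepsilon)|=o_p(1)$, because $E[\varepsilon_{it}\mid C_{it}]=0$. Finally, $E|\bar\varepsilon_t|^2\le C/n_{\min}$, so (D.3) and the Cauchy–Schwarz inequality give

$$E|\hat m(g_K^0)-S(\varepsilon)|\le C\zeta_K\big(n_{\min}^{-1/2}+\|g_K^0-g_0\|_\infty\big)\to0 .$$

This proves the moment condition in Assumption 6.3. ∎
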